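\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\calf}{\mathcal F}
\newcommand{\cala}{\mathcal A}
\newcommand{\calc}{\mathcal C}
\newcommand{\calg}{\mathcal G}
\newcommand{\La}{\Lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\qed}{\hfill$\square$\medskip}

\title{Backward equations and optimal control\\ for infinitely many interacting point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

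\begin{document}
\maketitle

\begin{abstract}\noindent
We study countably many controlled point processes with finitely many marks, bounded rates, and bounded, local, Markovian costs that are convex in the rates. The total intensity may be infinite, and the finite horizon and the strength of the interaction are arbitrary. We construct weak solutions of a renormalized backward equation, which holds up to a nondecreasing process. For strongly convex running costs we show that, along the controlled trajectory, the optimal rates in a finite set $B$ are given by a finite system of differential equations, with mean square error $O(|\partial B|/|B|)$ per site. For translation invariant data on $\Z^d$, the stationary laws of minimal cost per site are exactly the laws of stationary solutions. If the running cost is strictly convex they all use one feedback, although there can be several of them. Under the uncontrolled law the picture is different: for binary spins coupled by a submodular terminal cost, boundary conditions are forgotten if $d\le2$, but not always if $d=3$.
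\end{abstract}

\section{Introduction}

This paper deals with the backward stochastic differential equation (BSDE)
\begin{equation}\label{bsde}
Y_t+\sum_{j\in\La}\int_t^T\!\!\int_K Z^j_s(x)\,\mu^j(ds,dx)
=\sum_j g_j(X_T)+\sum_{j\in\La}\int_t^T f_j(X_s,Z^j_s)\,ds
\end{equation}
when the set of sites $\La$ is very large or infinite, for instance $\La=\Z^d$. Each site $j$ carries a spin $X_t(j)$ with finitely many values, and $\mu^j$ is the marked point process of its jumps. The terminal cost $g_j$ and the Hamiltonian $f_j$ depend on the spins near $j$. The equation describes a controller who sees the whole system and chooses all the jump rates.

BSDEs go back to Pardoux and Peng \cite{PP}. For one marked point process they were studied, and applied to optimal control, in $L^2$ by Confortola and Fuhrman \cite{CF}, in $L^1$ by Confortola, Fuhrman and Jacod \cite{CFJ}, and in $L^p$ by Confortola \cite{C}; see also Cohen and Szpruch \cite{CoSz} for Markov chains. Our starting point is the program of \cite{C}: solve the equation, approximate it by finitely many ordinary differential equations, and deduce the optimal control. These works apply to \eqref{bsde} for finite $\La$, with bounds that grow exponentially in $|\La|$. For infinite $\La$ their tools are no longer available. There is no first jump, different controls typically give mutually singular laws, and $Y$ is infinite.

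The question behind the passage to infinite volume is whether the optimal action at a site is essentially determined by the spins near that site. Results of this kind are known for linear-quadratic problems \cite{SLQWA}, and in discrete time for fixed local policies \cite{QWL} or under a smallness condition on the interaction \cite{ZQ}. They are uniform in the configuration. No uniform result can hold in general: with an entropic cost, \eqref{bsde} describes a Gibbs weight evolving under independent spin flips, and locality can then be lost in finite time \cite{EFHR}. We are not aware of a previous theory for nonlinear controlled particle systems that covers arbitrary horizons and interaction strengths. We develop one here for bounded, local, Markovian data with costs convex in the rates (Hypothesis \ref{hyp}).

Our first aim is to give a meaning to \eqref{bsde} in infinite volume. In Section \ref{sec:back} we replace $Y$ by its increments under finite changes of the configuration, and we write their equation under the controlled law. We prove existence of weak solutions and an a priori estimate which involves only the boundary of a region.

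The second aim is approximation, treated in Section \ref{sec:approx}. Let $r^{B,j}$ be the feedback computed from the ordinary differential equations of a finite set $B$ alone. If the running cost is strongly convex, the rates $r^j$ of every solution, and of every optimal control of a finite system containing $B$, satisfy
\[
\E\int_0^T\sum_{j\in B}|r^j_t-r^{B,j}(t,X_t)|^2\,dt\le C\,|\partial B|,
\]
with $C$ independent of $B$, of the size of the system and of the initial law (Theorem \ref{thm:approx}). The expectation must be taken under the controlled law. Under the uncontrolled law, on which BSDEs are usually posed, we find a threshold in the dimension for binary spins coupled by a submodular terminal cost: the finite volume solutions $Z$ forget their boundary conditions when $d\le2$, and need not do so when $d=3$.

Section \ref{sec:control} contains the main result, Theorem \ref{thm:main}, for translation invariant data on $\Z^d$. A stationary law minimizes the cost per site if and only if it comes from a stationary solution of the backward equation. This is the counterpart for optimal control of the variational principle for Gibbs measures. If the running cost is strictly convex, all optimal stationary controls are given by one deterministic feedback. The optimal law itself need not be unique, even for a deterministic initial state. Thus a phase transition can affect the optimal law, but not the optimal feedback.

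Several ideas are borrowed. The comparison of volume and boundary terms, and the selection of a given minimizer by a small perturbation, come from Lanford and Ruelle \cite{LR}. That value functions behave better along optimal trajectories is known from Mather's graph theorem \cite{Ma} and from mean field control \cite{CS}. The closest relative of Theorem \ref{thm:approx} that we know is the optimality of local Bayesian estimators on amenable graphs, due to El Alaoui and Montanari \cite{EM}. The case $d\le2$ adapts the argument of Aizenman and Wehr \cite{AW}, with a small shift of the disorder as in \cite{Ch}.

\section{The setting}\label{sec:setting}

Fix $T\in(0,\infty)$ and a countable set $I$ of sites. Each $j\in I$ has a finite neighborhood $N_j\ni j$, and each site belongs to at most $n_0$ neighborhoods. For finite $B\subset I$ put
\[
\bar B=\{j: N_j\cap B\ne\emptyset\},\qquad
\partial B=\{j\in\bar B: N_j\not\subset B\}.
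\]
These sets are finite and $\bar B\setminus B\subset\partial B$.

Spins take values in $S=\Z/q\Z$, the mark space is $K=S\setminus\{0\}$, and $E=S^I$ is the space of configurations. We write $\eta_B$ for the configuration equal to $\eta$ on $B$ and to $0$ elsewhere, and $e_{j,x}$ for the one equal to $x$ at $j$ and to $0$ elsewhere. The set of configurations with finite support contained in $\La$ is $\Sigma_\La$. For $w:E\to\R$ let
\[
D_jw(\eta)=\big(w(\eta+e_{j,x})-w(\eta)\big)_{x\in K}\in\R^K .
\]
The next hypothesis is in force everywhere.

\begin{hypothesis}\label{hyp}
There are constants $C_r,C_l,C_g$ such that for all $j\in I$ and $\eta\in E$:
\begin{enumerate}
\item the set $U_j(\eta)$ of admissible rates is a nonempty compact convex subset of $\{r\in\R_+^K:\sum_xr(x)\le C_r\}$;
\item the running cost $l_j(\eta,\cdot)$ is continuous and convex on $U_j(\eta)$, and $|l_j|\le C_l$;
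\item the terminal cost satisfies $|g_j|\le C_g$;
\item $U_j$, $l_j$ and $g_j$ depend on $\eta$ only through its restriction to $N_j$.
\end{enumerate}
\end{hypothesis}

A problem with finitely many actions per site takes this form once mixed actions are allowed. For $z\in\R^K$ and $r\in U_j(\eta)$ define the Hamiltonian and the \emph{gap}
\[
f_j(\eta,z)=\min_{r\in U_j(\eta)}\{l_j(\eta,r)+r\cdot z\},\qquad
\Gamma_j(\eta,r,z)=l_j(\eta,r)+r\cdot z-f_j(\eta,z)\ge0 .
\]
The function $f_j(\eta,\cdot)$ is concave, nondecreasing, and $C_r$-Lipschitz for the maximum norm $|\cdot|_\infty$.

A \emph{control on} $\La\subset I$ is a pair $(X,r)$ on some filtered probability space satisfying the usual conditions, with the following properties. The process $X$ is adapted and $E$-valued, with c\`adl\`ag coordinates. For $j\in\La$, the point process $\mu^j$ of the jumps of $X(j)$ has compensator $r^j_t(x)\,dt$, where $r^j$ is predictable and $r^j_t\in U_j(X_t)$ a.e. Different sites of $\La$ have no common jumps. The spins outside $\La$ are constant in time and act as a boundary condition. For processes, ``a.e.'' refers to $dt\otimes d\P$.

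For finite $\La$ let $v^\La$ be the solution of
\begin{equation}\label{ode}
\partial_tv(t,\eta)+\sum_{j\in\La}f_j(\eta,D_jv(t,\eta))=0
\end{equation}
with $v^\La(T,\cdot)=\sum_{j\in\bar\La}g_j$. For each boundary condition this is a Lipschitz system of $q^{|\La|}$ ordinary differential equations. The processes $v^\La(t,X_t)$ and $D_jv^\La(t,X_{t-})$ solve \eqref{bsde} pathwise. Taking expectations, the cost of a control on $\La$ is
\begin{equation}\label{cost}
\E\Big[\int_0^T\sum_{j\in\La}l_j(X_t,r^j_t)\,dt+\sum_{j\in\bar\La}g_j(X_T)\Big]
=\E v^\La(0,X_0)+\E\int_0^T\sum_{j\in\La}\Gamma_j(X_t,r^j_t,D_jv^\La(t,X_t))\,dt .
\end{equation}
A measurable choice of minimizers in the Hamiltonians defines a finite Markov chain for which all gaps vanish. Hence optimal controls exist for every initial law, and they are the controls whose gaps in \eqref{cost} vanish a.e.

We use the following comparison principle for functions that are $C^1$ in time and depend on finitely many spins. Suppose that $v$ solves \eqref{ode} on $[t,t']$, and that $\tilde v$ solves it up to an error bounded by $e(s)$ at time $s$. Then
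\begin{equation}\label{comp}
\|(v-\tilde v)(t,\cdot)\|_\infty\le\|(v-\tilde v)(t',\cdot)\|_\infty+\int_t^{t'}e(s)\,ds .
\end{equation}
Indeed, $D_jv\le D_j\tilde v$ for all $j$ at a maximum point of $v-\tilde v$, so that $\partial_s(v-\tilde v)\ge-e(s)$ there. Minimum points are treated in the same way.

The next bound is a nonlinear version of a standard estimate for particle systems \cite[Chapter I]{Li}. Put
\[
c=2n_0(C_l+C_r),\qquad C_z=(2+2n_0C_g)e^{cT},\qquad C_f=C_l+C_rC_z .
\]

\begin{lem}\label{lem:grad}
Let $v$ depend on finitely many spins and solve \eqref{ode} on $[t,t']$, and let $\gamma(s)=\sup_{i,\eta}|D_iv(s,\eta)|_\infty$. Then $1+\gamma(t)\le(1+\gamma(t'))e^{c(t'-t)}$. In particular $|D_iv^\La|_\infty\le C_z$.
\end{lem}

\pf Adding $e_{i,x}$ to the configuration changes at most $n_0$ Hamiltonians. So $v(s,\eta+e_{i,x})$ solves \eqref{ode} up to an error bounded by $2n_0(C_l+C_r\gamma(s))\le c(1+\gamma(s))$. Apply \eqref{comp} and Gronwall's lemma. For $v^\La$ we have $\gamma(T)\le2n_0C_g$.\qed

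When $|z|_\infty\le C_z$, both $|f_j(\eta,z)|$ and $|l_j(\eta,r)+r\cdot z|$ are at most $C_f$. The following assumptions are used only where they are mentioned.

\medskip\noindent\textbf{Assumption $\mathbf A_1$} (translation invariance). $I=\Z^d$, $N_j=j+N_0$, and the data at $(j,\eta)$ equal the data at $(0,\theta_j\eta)$, where $\theta_j\eta=\eta(j+\cdot)$.

\medskip\noindent\textbf{Assumption $\mathbf A_2$} (strongly convex cost). For some $\kappa>0$, all the functions $r\mapsto l_j(\eta,r)-\kappa|r|^2$ are convex.

\medskip\noindent\textbf{Assumption $\mathbf A_3$} (strongly concave Hamiltonian). For some $\kappa>0$, all the functions $z\mapsto f_j(\eta,z)+\kappa|z|^2$ are concave on $\{|z|_\infty\le C_z\}$.

\medskip
Here $|\cdot|$ is the Euclidean norm, and $\kappa$ may be arbitrarily small. For example, $\mathbf A_2$ and $\mathbf A_3$ both hold for the entropic cost on the simplex $\{\sum_xr(x)\le1\}$ whose Hamiltonian is $-\log(1+\sum_xe^{-z(x)-c_j(\eta,x)})$, with $c_j$ local and uniformly bounded.

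\section{The backward equation}\label{sec:back}

The unknown is a family $(Y^\sigma)_{\sigma\in\Sigma_\La}$. For finite $\La$ it is meant to be
\begin{equation}\label{finiteY}
Y^\sigma_t=v^\La(t,X_t+\sigma)-v^\La(t,X_t).
\end{equation}
A \emph{pattern} is a pair $b=(B,\zeta)$ with $B\subset\La$ finite and $\zeta\in\Sigma_B$. Put $\sigma^b_t=\zeta-(X_t)_B$, so that $X^b_t=X_t+\sigma^b_t$ is the configuration $X_t$ with the spins in $B$ frozen at $\zeta$. For $j\in\La$ and $x\in K$ set
\[
Y^b_t=Y_t^{\sigma^b_t},\qquad
Z^{b,j}_t(x)=Y_t^{\sigma^b_t+e_{j,x}}-Y^b_t,\qquad
Z^j_t(x)=Y_t^{e_{j,x}},
\]
\begin{equation}\label{psi}
\psi^{b,j}_t=f_j(X^b_t,Z^{b,j}_t)-l_j(X_t,r^j_t)-1_{\{j\notin B\}}\,r^j_t\cdot Z^{b,j}_t .
\end{equation}
Conversely, if the support of $\sigma$ lies in $B$, then
\begin{equation}\label{sigmab}
Y^\sigma_t=\sum_{\zeta\in\Sigma_B}1_{\{(X_t)_B+\sigma=\zeta\}}\,Y^{(B,\zeta)}_t .
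\end{equation}
What makes infinite volume tractable is that distant sites contribute with a sign:
\begin{equation}\label{sign}
\psi^{b,j}_t=-\Gamma_j(X_t,r^j_t,Z^{b,j}_t)\le0\qquad\text{for }j\notin\bar B .
\end{equation}

\begin{definition}\label{def:sol}
A \emph{solution on} $\La$ is a control $(X,r)$ on $\La$ together with adapted c\`adl\`ag processes $(Y^\sigma)_{\sigma\in\Sigma_\La}$ such that:
\begin{itemize}
\item[(i)] $Y^0=0$, $|Y^{\sigma+e_{j,x}}-Y^\sigma|\le C_z$, and $Y^\sigma_T=\sum_{i\in I}(g_i(X_T+\sigma)-g_i(X_T))$;
\item[(ii)] $\Gamma_j(X_t,r^j_t,Z^j_t)=0$ a.e., for every $j\in\La$;
\item[(iii)] for every pattern $b=(B,\zeta)$ and every finite $F$ with $\bar B\cap\La\subset F\subset\La$, the process
\[
\Xi^{b,F}_t=Y^b_t+\int_0^t\sum_{j\in F}\psi^{b,j}_s\,ds
\]
is a submartingale.
\end{itemize}
\end{definition}

Since $|Y^b|\le C_z|B|$ and $|\psi^{b,j}|\le2C_f$, condition (iii) and \eqref{sign} give $\E\int_0^T\sum_{j\in\La}|\psi^{b,j}_s|\,ds<\infty$. By the Doob--Meyer decomposition, (iii) is therefore equivalent to the system of BSDEs
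\begin{equation}\label{system}
Y^b_t+(M^b_T-M^b_t)+(L^b_T-L^b_t)=Y^b_T+\int_t^T\sum_{j\in\La}\psi^{b,j}_s\,ds ,
\end{equation}
with martingales $M^b$ and integrable nondecreasing processes $L^b$. This is a weak notion of solution, since the probability space is part of the unknown. A nondecreasing process also appears in the second order BSDEs of \cite{STZ}. Here it allows for a part of the sum in \eqref{system} escaping to infinity, and we do not claim that it vanishes in infinite volume.

\begin{lem}\label{lem:finite}
If $\La$ is finite, every optimal control on $\La$, together with \eqref{finiteY}, is a solution, and $L^b=0$.
\end{lem}

\pf Conditions (i) and (ii) follow from Lemma \ref{lem:grad} and \eqref{cost}. By (ii), the drift of $v^\La(t,X_t)$ is $-\sum_{j\in\La}l_j(X_t,r^j_t)$. The process $X^b$ jumps only outside $B$, so the drift of $v^\La(t,X^b_t)$ is
\[
-\sum_{j\in\La}f_j(X^b_t,Z^{b,j}_t)+\sum_{j\in\La\setminus B}r^j_t\cdot Z^{b,j}_t .
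\]
Hence $\Xi^{b,\La}$ is a martingale, and (iii) follows from \eqref{sign}.\qed

\subsection{A priori estimate}

For finite $B\subset\La$ and $j\in B$ put
\[
w^B(t,\eta)=v^B(t,\eta_B),\qquad z^{B,j}=D_jw^B .
\]
These functions depend only on the spins in $B$. For a control on $\La$ define the remaining cost and the remaining gap in $B$:
\[
\calc^B_s=\sum_{j\in B}\Big(\int_s^Tl_j(X_t,r^j_t)\,dt+g_j(X_T)\Big),\qquad
\calg^B_s=\sum_{j\in B}\int_s^T\Gamma_j(X_t,r^j_t,z^{B,j}(t,X_t))\,dt .
\]

\begin{lem}\label{lem:fund}
For every control on $\La$, every finite $B\subset\La$ and every $s\in[0,T]$,
\[
\big|\E[\calc^B_s-\calg^B_s\mid\calf_s]-w^B(s,X_s)\big|\le(2C_g+2TC_f)\,|\partial B| .
\]
\end{lem}

\pf The drift of $w^B(t,X_t)$ is $\sum_{j\in B}[r^j_t\cdot z^{B,j}-f_j((X_t)_B,z^{B,j})]$. If $(X_t)_B$ is replaced by $X_t$, this becomes $\sum_{j\in B}(\Gamma_j-l_j)$. Only the terms with $j\in\partial B$ change, each by at most $2C_f$. Similarly, $w^B(T,X_T)$ differs from $\sum_{j\in B}g_j(X_T)$ by at most $2C_g|\partial B|$.\qed

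\begin{proposition}\label{prop:apriori}
Let $C_0=5C_g+4TC_f$. For every solution on $\La$, every finite $B\subset\La$ and every $s\in[0,T]$,
\[
\E[\calg^B_s\mid\calf_s]\le C_0\,|\partial B| .
\]
\end{proposition}

\pf We test the system against the optimal chain of $B$. For $j\in B$ and $\zeta\in\Sigma_B$, let $\hat r^j(t,\zeta)\in U_j(\zeta)$ be a measurable minimizer in $f_j(\zeta,z^{B,j}(t,\zeta))$. For $t\ge s$, let $\rho_t$ be the law at time $t$ of the chain on $\Sigma_B$ with these rates, started from $(X_s)_B$ at time $s$. The curve $\rho$ is $\calf_s$-measurable and Lipschitz, and
\begin{equation}\label{wrho}
w^B(s,X_s)=\sum_\zeta\Big(\int_s^T\rho_t(\zeta)\sum_{j\in B}l_j(\zeta,\hat r^j(t,\zeta))\,dt+\rho_T(\zeta)\sum_{j\in\bar B}g_j(\zeta)\Big).
\end{equation}
Write $b=(B,\zeta)$ and $F=\bar B\cap\La$. Since $Y^0=0$, we have $\sum_\zeta\rho_s(\zeta)Y^b_s=0$. The forward Kolmogorov equation gives
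\[
\sum_\zeta\dot\rho_t(\zeta)\,Y^b_t=\sum_\zeta\rho_t(\zeta)\sum_{j\in B}\hat r^j(t,\zeta)\cdot Z^{b,j}_t .
\]
Integrate $\rho_t(\zeta)Y^b_t$ by parts. As $\rho\ge0$ and $\Xi^{b,F}$ is a bounded submartingale, we obtain
\begin{equation}\label{test}
0\le\E\Big[\sum_\zeta\rho_T(\zeta)Y^b_T+\int_s^T\sum_\zeta\rho_t(\zeta)\Big(\sum_{j\in F}\psi^{b,j}_t-\sum_{j\in B}\hat r^j\cdot Z^{b,j}_t\Big)dt\ \Big|\ \calf_s\Big].
\end{equation}
For $j\in B$ we have $f_j(\zeta,z)\le l_j(\zeta,\hat r^j)+\hat r^j\cdot z$, and $f_j(X^b_t,\cdot)=f_j(\zeta,\cdot)$ unless $j\in\partial B$. Thus
\[
\psi^{b,j}_t-\hat r^j\cdot Z^{b,j}_t\le l_j(\zeta,\hat r^j)-l_j(X_t,r^j_t)+2C_f1_{\{j\in\partial B\}} .
\]
For $j\in F\setminus B\subset\partial B$ we use $\psi^{b,j}\le2C_f$. Finally,
\[
Y^b_T\le\sum_{j\in\bar B}g_j(\zeta)-\sum_{j\in B}g_j(X_T)+3C_g|\partial B| .
\]
Insert these bounds in \eqref{test} and use \eqref{wrho}:
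\[
\E[\calc^B_s\mid\calf_s]\le w^B(s,X_s)+(3C_g+2TC_f)|\partial B| .
\]
The claim now follows from Lemma \ref{lem:fund}.\qed

\subsection{Existence}

We prove compactness for a wider class, which is needed in Section \ref{sec:control}. Let $W$ be finite and $\ep\ge0$. An \emph{$\ep$-solution in the window $W$} is defined like a solution on $W$, with two changes. The spins outside $W$ need not be constant. Condition (iii) is replaced by the following: whenever $\bar B\subset F\subset W$, the process $\Xi^{b,F}$ stays within distance $\ep|B|$ of a submartingale. A solution on $\La$ is a $0$-solution in every finite $W\subset\La$.

A \emph{cylinder functional} $\Phi(X)$ is a real function of finitely many variables $X_t(j)$.

\begin{lem}\label{lem:compact}
Let $(X^n,r^n,Y^n)$ be $\ep_n$-solutions in windows $W_n\uparrow I$, with $\ep_n\to0$. Then a subsequence converges in law to a solution $(X,r,Y)$ on $I$. Here each $X(j)$ carries the Skorokhod topology, each $r^j$ the weak topology of $L^2(0,T)$, and each $Y^\sigma$ the strong topology of $L^2(0,T)$. Along this subsequence $\E\Phi(X^n)\to\E\Phi(X)$ for every cylinder functional.
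\end{lem}

\pf The method is that of Meyer and Zheng \cite{MZ}. Put $\lambda^{n,j}=l_j(X^n,r^{n,j})$, and set equal to zero the components that are not yet defined at stage $n$.

\emph{Tightness.} Fix two sites, equal or not. The rates are bounded by $C_r$ and there are no common jumps. So the probability that these sites have two jumps less than $h$ apart, or a jump less than $h$ from a given time, is $O(h)$, uniformly in large $n$. Hence the $X^n(j)$ are tight, and any limit has no common jumps and no fixed time of discontinuity. The pairs $(r^{n,j},\lambda^{n,j})$ lie in a weakly compact ball of $L^2$.

A bounded nonnegative submartingale $\Xi$ satisfies
\begin{equation}\label{subm}
\E(\Xi_{t+h}-\Xi_t)^2\le\E\,\Xi_{t+h}^2-\E\,\Xi_t^2 .
\end{equation}
Add a constant to the submartingale close to $\Xi^{n,b,\bar B}$ and integrate \eqref{subm} in $t$. This gives
\[
\E\int_0^{T-h}|Y^{n,b}_{t+h}-Y^{n,b}_t|^2dt\le C_b(h+\ep_n^2).
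\]
By \eqref{sigmab} the $Y^{n,\sigma}$ satisfy a bound of the same form. They are uniformly bounded for fixed $\sigma$, so approximation by their averages on a fine partition shows that they are tight in $L^2(0,T)$. We pass to a subsequence converging in law to some $(X,r,\lambda,Y)$. By Skorokhod's theorem we may assume almost sure convergence. We define $Y^\sigma_T$ by (i).

\emph{Pathwise relations.} Almost surely, $X^n$ and $X$ agree on $N_j$ outside a set of times of vanishing measure. The sets $\{(r,\lambda):r\in U_j(\eta),\ \lambda\ge l_j(\eta,r)\}$ are closed and convex. Therefore $r^j\in U_j(X)$ and $\lambda^j\ge l_j(X,r^j)$ a.e. The $Z^{n,j}$ converge strongly and the rates are bounded, so (ii) passes to the limit in the form
\[
\lambda^j+r^j\cdot Z^j-f_j(X,Z^j)=0\quad\text{a.e.}
\]
Since $\Gamma_j\ge0$, this forces $\lambda^j=l_j(X,r^j)$, and (ii) holds. In the same way $\psi^{n,b,j}\to\psi^{b,j}$ weakly in $L^2(0,T)$. Hence $\Xi^{n,b,F}\to\Xi^{b,F}$ in $L^2(0,T)$ and at time $T$. The other relations in (i) hold a.e.

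\emph{Martingale relations.} Let $\calf^0_s$ be generated by the variables $X_u(j)$, $\int_0^ur^j_t\,dt$ and $\int_0^uY^\sigma_t\,dt$, for $u\le s$. Let $(\calf_s)$ be the usual augmentation. Left derivatives give predictable versions of $r^j$ and $Y^\sigma$. Let $\chi\ge0$ be a bounded continuous function of finitely many of the variables generating $\calf^0_s$.

The numbers of jumps have uniformly bounded second moments. So the martingale identity for $\mu^j((0,t]\times\{x\})-\int_0^tr^j_u(x)\,du$, tested against $\chi$, passes to the limit. Thus $(X,r)$ is a control on $I$. Likewise, for $\Xi=\Xi^{b,F}$ and $s+h\le t\le T-h$,
\[
\E\Big[\chi\,\frac1h\int_s^{s+h}\Xi_u\,du\Big]\le\E\Big[\chi\,\frac1h\int_t^{t+h}\Xi_u\,du\Big]\le\E[\chi\,\Xi_T].
\]
By Lebesgue's differentiation theorem in $L^2(\P)$, the process $\Xi$ is a submartingale along a set of times of full measure containing $T$. By \eqref{subm} it is $L^2$-continuous along this set, except at countably many times. Doob's regularization then gives a c\`adl\`ag $(\calf_t)$-submartingale equal to $\Xi$ a.e. and at $T$. We obtain c\`adl\`ag versions of the $Y^b$ and, by \eqref{sigmab}, of the $Y^\sigma$. They satisfy (iii), and they satisfy (i) by right-continuity.

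The last assertion holds because $X$ has no fixed time of discontinuity.\qed

\begin{theorem}\label{thm:exist}
Under Hypothesis \ref{hyp}, for every $T$ and every probability $m$ on $E$, there is a solution on $I$ such that $X_0$ has law $m$.
\end{theorem}

\pf Take optimal controls with initial law $m$ on finite sets $\La_n\uparrow I$, and apply Lemmas \ref{lem:finite} and \ref{lem:compact}.\qed

Uniqueness is discussed in Theorem \ref{thm:main}(d) and Proposition \ref{prop:two}.

\section{An approximation scheme}\label{sec:approx}

The scheme of \cite{C} stops the point process at its $m$-th jump. We truncate in space instead, and approximate $Z^j_t$ by $z^{B,j}(t,X_t)$. This requires solving $q^{|B|}$ ordinary differential equations, whatever the size of the system.

\subsection{The error under the controlled law}

Under $\mathbf A_2$ the minimizer in $f_j(\eta,z^{B,j}(t,\eta))$ is unique. We call it $r^{B,j}(t,\eta)$.

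\begin{theorem}\label{thm:approx}
Consider a solution on $\La\subset I$, for instance an optimal control on a finite $\La$ with \eqref{finiteY}. Let $B\subset\La$ be finite and nonempty, and let $p\ge1$ be an integer. Under $\mathbf A_2$,
\begin{equation}\label{err}
\E\Big(\frac1{|B|}\sum_{j\in B}\int_0^T|r^j_t-r^{B,j}(t,X_t)|^2dt\Big)^p\le p!\,\Big(\frac{C_0}{\kappa}\,\frac{|\partial B|}{|B|}\Big)^p .
\end{equation}
Under $\mathbf A_3$ the same bound holds with $Z^j_t-z^{B,j}(t,X_t)$ in place of $r^j_t-r^{B,j}(t,X_t)$.
\end{theorem}

\pf Write $\calg^B_s=\int_s^T\gamma_t\,dt$, with $\gamma\ge0$. Then
\[
(\calg^B_0)^p=p!\int_{0<t_1<\dots<t_p<T}\gamma_{t_1}\cdots\gamma_{t_p}\,dt_1\cdots dt_p .
\]
Condition successively at the times $t_{p-1},\dots,t_1,0$. Proposition \ref{prop:apriori} gives $\E(\calg^B_0)^p\le p!\,(C_0|\partial B|)^p$.

If $\phi-\kappa|\cdot|^2$ is convex on a convex set and $\phi$ is minimal at $y_0$, then $\phi(y)-\phi(y_0)\ge\kappa|y-y_0|^2$. Under $\mathbf A_2$, apply this to $r\mapsto\Gamma_j(X_t,r,z^{B,j})$, which vanishes at $r^{B,j}$. Under $\mathbf A_3$, apply it to $z\mapsto\Gamma_j(X_t,r^j_t,z)$, which vanishes at $Z^j_t$ by (ii).\qed

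Under $\mathbf A_1$, a cube of side $R$ has $|\partial B|/|B|=O(1/R)$. The theorem then gives a mean square error $O(1/R)$ per site, in every dimension and for every horizon.

\subsection{The error under the uncontrolled law}

Assume $\mathbf A_1$ and $S=\{0,1\}$, and let $\pi_\alpha$ be the Bernoulli product measure of parameter $\alpha$. If the spins start i.i.d. and flip independently at rate one, then at each positive time the configuration has law $\pi_\alpha$ for some $\alpha\in(0,1)$.

Let $\nabla_jw$ be the value of $w$ with $\eta(j)=1$ minus its value with $\eta(j)=0$, so that $D_jw=\pm\nabla_jw$. A function of binary variables is \emph{submodular} if $\nabla_i\nabla_jw\le0$ for $i\ne j$. Given $\La$, we write $\eta^+$ and $\eta^-$ for the configurations equal to $\eta$ on $\La$ and, respectively, to $1$ and to $0$ outside $\La$.

\begin{theorem}\label{thm:aw}
Assume $\mathbf A_1$ and $q=2$. Suppose that $U_0$ and $l_0$ depend on $\eta$ only through $\eta(0)$, and that $g_0$ is submodular. Let $d\le2$, $t\in[0,T]$ and $\alpha\in(0,1)$. Then, for $\pi_\alpha$-almost every $\eta$ and every $j$, the quantity
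\[
D_jv^\La(t,\eta_\La+\eta'_{\La^c})
\]
converges as $\La\uparrow\Z^d$, uniformly in $\eta'\in E$, to a limit that does not depend on $\eta'$.
\end{theorem}

\pf Here $f_j(\eta,z)=\varphi(\eta(j),z)$. So, if the terminal condition of \eqref{ode} is a sum of two functions of disjoint sets of spins, the solution splits in the same way.

\emph{Step 1: equation \eqref{ode} preserves submodularity, also in additional binary parameters.} The solution is the limit of the Euler scheme that applies the maps $w\mapsto w+h\varphi(\eta(j),D_jw)$, $j\in\La$, one after the other. It suffices to treat one such map with $2hC_r\le1$.

Let $w_0,w_1$ be the restrictions of a submodular $w$ to $\eta(j)=0$ and $\eta(j)=1$. Then $y=w_1-w_0$ is nonincreasing in the other variables. The new restrictions are
\[
\tilde w_0=\min_r\{(1-hr)w_0+hr\,w_1+h\,l_0(0,r)\},\qquad
\tilde w_1=\min_r\{(1-hr)w_1+hr\,w_0+h\,l_0(1,r)\}.
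\]
The first bracket is jointly submodular in $r$ and the other variables, and the second one in $-r$ and the other variables. Minimizing a submodular function over one variable leaves it submodular in the others \cite{To}. So $\tilde w_0$ and $\tilde w_1$ are submodular. Moreover $\tilde w_1-\tilde w_0=y+h\varphi(1,-y)-h\varphi(0,y)$ is a nondecreasing function of $y$. This proves the claim.

\emph{Step 2: monotone limits.} Let $j\in\La\subset\La'$, with $\eta^\pm$ defined relative to $\La$. We show that
\begin{equation}\label{sandwich}
\nabla_jv^\La(t,\eta^+)\le\nabla_jv^{\La'}(t,\eta)\le\nabla_jv^\La(t,\eta^-).
\end{equation}
The function $G=v^{\La'}(T,\cdot)$ depends on a finite set $A\supset\La'$ of spins. Introduce a binary parameter by
\[
\tilde G(0,\eta)=G(\eta),\qquad \tilde G(1,\eta)=G(\eta^+)-2n_0C_g\sum_{i\in A\setminus\La}\eta(i).
\]
Both functions are submodular, and $\tilde G(1,\cdot)-\tilde G(0,\cdot)$ is nonincreasing. Hence $\tilde G$ is submodular. Solve \eqref{ode} on $\La'$ with this terminal condition. For the parameter $0$ we get $v^{\La'}$. For the parameter $1$ we get $v^\La(t,\eta^+)$ plus a function of $t$ and of the spins outside $\La$. Step 1 gives the first inequality in \eqref{sandwich}. Exchanging the spin values $0$ and $1$ gives the second.

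It follows that both outer terms of \eqref{sandwich} converge monotonically as $\La\uparrow\Z^d$. Put $H^\La(\eta)=v^\La(t,\eta^-)-v^\La(t,\eta^+)$. Then $\nabla_jH^\La$ decreases to a bounded function $\Delta_j\ge0$, and $\Delta_j=\Delta_0\circ\theta_j$. By \eqref{sandwich} with $\La'=\La$, it remains to prove that $\int\Delta_0\,d\pi_\alpha=0$.

\emph{Step 3: the boundary term.} Let $B\subset\La$ be a cube. Up to an error $2C_g|\partial B|$, the function $v^\La(T,\cdot)$ is the sum of $w^B(T,\cdot)$ and a function of the spins outside $B$. By \eqref{comp} the same holds at time $t$. So a change of the spins in $B$ changes $H^\La$ by at most $8C_g|\partial B|$.

Let $\pi^B_u$ be the product measure with parameter $u$ in $B$ and $\alpha$ outside. Then
\[
\frac{d}{du}\int H^\La\,d\pi^B_u=\int\sum_{j\in B}\nabla_jH^\La\,d\pi^B_u .
\]
Fix $k>0$ and take $B$ large. Integrating in $u$ and letting $\La\uparrow\Z^d$, we find
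\begin{equation}\label{russo}
\int_\alpha^{\alpha+k|B|^{-1/2}}\!\!\int\sum_{j\in B}\Delta_j\,d\pi^B_u\,du\le8C_g|\partial B| .
\end{equation}
For $u$ in this range,
\[
\int\Big(\frac{d\pi^B_u}{d\pi_\alpha}\Big)^2d\pi_\alpha=\Big(1+\frac{(u-\alpha)^2}{\alpha(1-\alpha)}\Big)^{|B|}\le e^{k^2/(\alpha(1-\alpha))}.
\]
By the ergodic theorem, $|B|^{-1}\sum_{j\in B}\Delta_j\to\int\Delta_0\,d\pi_\alpha$ in $L^2(\pi_\alpha)$. So, by the Cauchy--Schwarz inequality, the left side of \eqref{russo} equals $k|B|^{1/2}(\int\Delta_0\,d\pi_\alpha+o(1))$. For $d\le2$ we have $|\partial B|=O(|B|^{1/2})$. Since $k$ is arbitrary, $\int\Delta_0\,d\pi_\alpha=0$.\qed

The restriction on $d$ cannot be removed. Put $\tau_j(\eta)=2\eta(j)-1$, let $u_1,\dots,u_d$ be the unit vectors of $\Z^d$, and for $\beta>0$, $a\ge0$ consider the data
\begin{equation}\label{ising}
U_0=[0,e^{4d\beta+2a}],\qquad l_0(r)=r\log r-r+1,\qquad g_0=-\beta\sum_{k=1}^d\tau_0\tau_{u_k}-a\tau_0 .
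\end{equation}
They satisfy $\mathbf A_2$ and the conditions that Theorem \ref{thm:aw} puts on the data. For $z\ge-(4d\beta+2a)$ the Hamiltonian is $1-e^{-z}$, with minimizer $e^{-z}$.

Let $P_t$ be the semigroup of independent flips at rate one in $\La$, and let $G=v^\La(T,\cdot)$. Then
\begin{equation}\label{hopf}
v^\La(t,\cdot)=-\log P_{T-t}e^{-G},\qquad
P_t(\eta,\eta')\propto\exp\Big(h_t\sum_{i\in\La}\tau_i(\eta)\tau_i(\eta')\Big),\qquad\tanh h_t=e^{-2t}.
\end{equation}
Indeed, $P_t$ commutes with spin flips, so the bound $|D_jG|\le4d\beta+2a$ is inherited by $-\log P_{T-t}e^{-G}$, and \eqref{ode} is checked by differentiation.

\begin{proposition}\label{prop:three}
Consider \eqref{ising} with $d=3$ and $a=0$, and let $\beta$, and then $T$, be large enough. There is $c_1>0$ such that for all finite $\La$ and all $j\in\La$,
\[
\int_0^T\!\!\int|D_jv^\La(t,\eta^+)-D_jv^\La(t,\eta^-)|^2\,\pi_{1/2}(d\eta)\,dt\ge c_1 .
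\]
The same lower bound holds for the difference of the optimal rates.
\end{proposition}

\pf Let $h=h_{T-t}$. Denote by $\langle\cdot\rangle^\pm_\La$ the Ising measure in $\La$ with coupling $\beta$, fields $h\tau_i(\eta)$ and $\pm$ boundary condition. By \eqref{hopf} the optimal rate at $j$ is
\[
e^{-D_jv^\La(t,\eta^\pm)}=\cosh2h-\tau_j(\eta)\,\langle\tau_j\rangle^\pm_\La\,\sinh2h .
\]
By the FKG inequality, $\langle\tau_j\rangle^+_\La-\langle\tau_j\rangle^-_\La$ is nonnegative and decreases with $\La$; see \cite[Chapter 3]{FV}. Under $\pi_{1/2}$ the fields are independent and symmetric, with values $\pm h$. Bricmont and Kupiainen \cite{BK} proved that in $d=3$, for large $\beta$ and all small $h$, the infinite volume limit of this difference has positive mean. Now $h_{T-t}$ is small for all $t\in[0,1]$ if $T$ is large. This proves the claim for the rates. The claim for $D_jv^\La$ follows because $z\mapsto e^{-z}$ is Lipschitz on bounded sets.\qed

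\begin{remark}\rm
In this example $r^{B,j}$ with $B=\La$ does not depend on the boundary condition. So the bound \eqref{err}, with any constant, fails for the optimal feedback if $X$ is given the uncontrolled law started from $\pi_{1/2}$. A fortiori it has no version that is uniform in the configuration. There are configurations on which the optimal feedback is not local, and Theorem \ref{thm:approx} says that the optimal dynamics spends little time on them.
\end{remark}

\section{Optimal control}\label{sec:control}

Throughout this section we assume $\mathbf A_1$ and fix a translation invariant probability $m$ on $E$. A control on $\Z^d$ is \emph{stationary} if $X_0$ has law $m$ and the law of $(X,r)$ is invariant under translations of $\Z^d$. A solution is stationary if the same holds for $(X,r,Y)$. The rates may depend on the whole past of the whole system, and on additional randomness. We minimize, over stationary controls, the cost per site
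\[
J(X,r)=\E\Big[\int_0^Tl_0(X_t,r^0_t)\,dt+g_0(X_T)\Big].
\]
Let $B_R=\{1,\dots,R\}^d$. The following objects are computed from the finite systems \eqref{ode}:
\[
V_R=R^{-d}\int w^{B_R}(0,\eta)\,m(d\eta),\qquad
\bar\Gamma_R(t,\eta,r)=R^{-d}\sum_{j\in B_R}\Gamma_0\big(\eta,r,z^{B_R-j,\,0}(t,\eta)\big),
\]
\[
\cala(t,\eta)=\Big\{r\in U_0(\eta):\ \lim_{k\to\infty}\bar\Gamma_{2^k}(t,\eta,r)=0\Big\}.
\]
The set $\cala(t,\eta)$ may be empty. It does not depend on $m$.

\begin{theorem}\label{thm:main}
Assume Hypothesis \ref{hyp} and $\mathbf A_1$, with arbitrary $d$ and $T$.
\begin{itemize}
\item[(a)] Stationary solutions and optimal stationary controls exist. The minimal cost $V$ satisfies $V=V_R+O(1/R)$.
\item[(b)] The control of every stationary solution is optimal. Conversely, for every optimal stationary control there is a stationary solution with the same law of $X$.
\item[(c)] A stationary control is optimal if and only if $r^j_t\in\cala(t,\theta_jX_t)$ a.e., for every $j$.
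\item[(d)] If the functions $l_0(\eta,\cdot)$ are strictly convex, then $\cala(t,\eta)$ has at most one point. Thus all optimal stationary controls, for all $m$, use the same feedback. Under $\mathbf A_3$ there is one Borel function $z$ such that every stationary solution, for every $m$, satisfies $Z^j_t=z(t,\theta_jX_t)$ a.e.
\end{itemize}
\end{theorem}

The proof rests on two lemmas.

\begin{lem}\label{lem:average}
For each large $R$ let $(X^R,r^R,Y^R)$ be an $\ep_R$-solution in the window $B_R$, with $\ep_R\to0$. Suppose that the spins of $X^R_0$ in $B_R$ are distributed as under $m$. Then there is a stationary solution such that, along a subsequence,
\[
\E\Phi(X)=\lim_RR^{-d}\sum_{j\in B_R}\E\Phi(\theta_jX^R)
\]
for every cylinder functional $\Phi$.
\end{lem}

\pf Let $W_R=\{j:|j|_\infty\le\sqrt R\}$. Choose $i$ independently and uniformly among the sites with $i+W_R\subset B_R$, and add it to $\calf_0$. Translate all the processes so that $i$ becomes the origin. The result is an $\ep_R$-solution in $W_R$, to which we apply Lemma \ref{lem:compact}. The law of $i$ is asymptotically equal, in total variation, to the uniform law on $B_R$ and to each fixed translate of it. So the limit is translation invariant, has initial law $m$, and satisfies the stated formula.\qed

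\begin{lem}\label{lem:select}
Let $(X^*,r^*)$ be a stationary control with $J(X^*,r^*)=V_R+O(1/R)$, and let $\Phi$ be a cylinder functional. Then some stationary solution satisfies $\E\Phi(X)\le\E\Phi(X^*)$.
\end{lem}

\pf Write $\Phi(X)=\Phi(X_{t_1},\dots,X_{t_k})$ with $0=t_1<\dots<t_k=T$. Let $B=B_R$ and $\ep=R^{-1/2}$. We add $\ep\sum_{j\in B}\Phi(\theta_jX)$ to the cost on $B$.

The value of the new problem is a function $v(t,H,\eta)$, where the record $H$ lists the configurations at the times $t_i\le t$. It is defined by solving \eqref{ode} on $B$ in the variable $\eta$, on each interval $[t_{i-1},t_i)$, with
\[
v(T,H,\eta)=\sum_{j\in\bar B}g_j(\eta)+\ep\sum_{j\in B}\Phi(\theta_jH),\qquad
v(t_i-,H,\eta)=v(t_i,(H,\eta),\eta).
\]
Changing one spin in the record changes $v(T,\cdot)$ by at most $c_\Phi\ep$, where $c_\Phi$ depends only on $\Phi$. By \eqref{comp} and backward induction, the same holds at all times. Hence $\sup|D_jv|_\infty$ increases by at most $c_\Phi\ep$ when we pass from $t_i$ to $t_i-$. By Lemma \ref{lem:grad}, $|D_jv|_\infty\le C_z$ as soon as $kc_\Phi\ep\le1$.

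Let $(X^R,r^R)$ be a control on $B$, with record $H_t$, that starts from $\eta_B$ with $\eta$ of law $m$, and whose rates minimize the Hamiltonians at $D_jv(t,H_t,X^R_t)$ a.e. Put
\[
Y^{R,\sigma}_t=v(t,H_t,X^R_t+\sigma)-v(t,H_t,X^R_t).
\]
Conditions (i) and (ii) of Definition \ref{def:sol} hold. Between the times $t_i$, the computation of Lemma \ref{lem:finite} applies. At $t_i$ the process $X^R$ almost surely does not jump. The jump of $Y^{R,b}$ at $t_i$ then comes from changing the spins of the pattern in the last entry of the record, and each of them contributes at most $c_\Phi\ep$. We therefore have a $kc_\Phi\ep$-solution in the window $B$.

Let $v_0=\int v(0,\eta_B,\eta_B)\,m(d\eta)$. This is the perturbed cost of $(X^R,r^R)$. By \eqref{cost} its unperturbed cost is at least $R^dV_R$, so
\[
v_0\ge R^dV_R+\ep\sum_{j\in B}\E\Phi(\theta_jX^R).
\]
Next evaluate $v$ along the process $(X^*_t)_B$ and its record. The resulting process almost surely has no jump at the times $t_i$. Argue as in Lemma \ref{lem:fund} and drop the nonnegative gaps. Only $O(R^{d-1})$ of the terms $\Phi(\theta_jX^*)$, $j\in B$, involve spins outside $B$, so
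\[
v_0\le R^d\big(J(X^*,r^*)+\ep\,\E\Phi(X^*)\big)+O(R^{d-1}).
\]
The two inequalities give
\[
R^{-d}\sum_{j\in B}\E\Phi(\theta_jX^R)\le\E\Phi(X^*)+O(R^{-1/2}),
\]
and Lemma \ref{lem:average} concludes the proof.\qed

\noindent\textbf{Proof of Theorem \ref{thm:main}. }
For a stationary control, Lemma \ref{lem:fund} and translation invariance give
\begin{equation}\label{JV}
J(X,r)=V_R+R^{-d}\,\E\calg^{B_R}_0+O(1/R),\qquad
R^{-d}\,\E\calg^{B_R}_0=\E\int_0^T\bar\Gamma_R(t,X_t,r^0_t)\,dt .
\end{equation}

(a) Apply Lemma \ref{lem:average} to optimal controls on the cubes $B_R$. This yields a stationary solution. By Proposition \ref{prop:apriori} and \eqref{JV}, every stationary solution has $J=V_R+O(1/R)$. So $V_R$ converges, at this rate, to a number $V$ which is the cost of every stationary solution. Since $\calg^{B_R}_0\ge0$, \eqref{JV} also gives $J\ge V$ for every stationary control.

(b) The first assertion has just been proved. Let $\mathcal S$ be the set of laws of $X$ for stationary solutions. It is convex, because one may choose between two solutions by tossing a coin at time $0$. By Lemma \ref{lem:compact} it is compact for weak convergence, and expectations of cylinder functionals are continuous on it. So it is compact for the locally convex topology that these functionals define on signed measures.

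Suppose that the law of $X^*$ is not in $\mathcal S$, for some optimal stationary control $(X^*,r^*)$. The Hahn--Banach theorem gives a cylinder functional with $\E\Phi(X^*)<\inf_{\mathcal S}\E\Phi(X)$. By (a), this contradicts Lemma \ref{lem:select}.

(c) If the control is optimal, then \eqref{JV} and (a) give $\E\int_0^T\bar\Gamma_{2^k}(t,X_t,r^0_t)\,dt=O(2^{-k})$. This is summable in $k$, so $r^0_t\in\cala(t,X_t)$ a.e. The statement at the other sites follows by stationarity. Conversely, suppose that $r^0_t\in\cala(t,X_t)$ a.e. Since $0\le\bar\Gamma_R\le2C_f$, dominated convergence in \eqref{JV} gives $J=V$.

(d) For $r,r'\in U_0(\eta)$, the inequality $\bar\Gamma_R(t,\eta,\frac{r+r'}2)\ge0$ can be written as
\[
\bar\Gamma_R(t,\eta,r)+\bar\Gamma_R(t,\eta,r')\ge l_0(\eta,r)+l_0(\eta,r')-2\,l_0\Big(\eta,\frac{r+r'}2\Big).
\]
Under strict convexity the right side is positive if $r\ne r'$. So $r$ and $r'$ cannot both lie in $\cala(t,\eta)$.

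Under $\mathbf A_3$ put $\bar z_R=R^{-d}\sum_{j\in B_R}z^{B_R-j,\,0}$. Let $z=\lim_k\bar z_{2^k}$ where the limit exists, and $z=0$ elsewhere. Theorem \ref{thm:approx}, stationarity and Jensen's inequality give $\E\int_0^T|Z^0_t-\bar z_R(t,X_t)|^2dt=O(1/R)$. Hence $Z^0_t=z(t,X_t)$ a.e., and the other sites follow by stationarity.\qed

Theorem \ref{thm:main}(d) cannot be strengthened to uniqueness of the optimal law.

\begin{proposition}\label{prop:two}
Let $d\ge2$ and $T>0$. Consider the data \eqref{ising} with $a=h_T$ and $\beta$ large, and let $m$ be the Dirac mass at the zero configuration. Then there are two optimal stationary controls for which the laws of $X_T$ differ. Both use the same feedback.
\end{proposition}

\pf Start from zero in $B_R$, with the spins outside all equal to $1$, or all equal to $0$. By \eqref{hopf}, the optimal process is the Doob transform of the free flips by $e^{-G}$. Its terminal law is proportional to $P_T(X_0,\cdot)\,e^{-G}$. The field $-h_T$ coming from $P_T$ cancels the field $a$ in $G$. So the terminal law is the Ising measure in $B_R$ with coupling $\beta$, zero field, and $+$ or $-$ boundary condition.

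By the Peierls argument \cite[Chapter 3]{FV}, for large $\beta$ the mean of each $\tau_j$, $j\in B_R$, is at least $1/2$ in the first case and at most $-1/2$ in the second. Lemmas \ref{lem:finite} and \ref{lem:average} give two stationary solutions, with $\E\tau_0(X_T)\ge1/2$ and $\E\tau_0(X_T)\le-1/2$ respectively. They are optimal by Theorem \ref{thm:main}(b), and they share their feedback by (c) and (d).\qed

\begin{thebibliography}{99}\small

\bibitem{AW} M. Aizenman, J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. \emph{Comm. Math. Phys.} 130 (1990), 489--528.

\bibitem{BK} J. Bricmont, A. Kupiainen. Phase transition in the 3d random field Ising model. \emph{Comm. Math. Phys.} 116 (1988), 539--572.

\bibitem{CS} P. Cardaliaguet, P. E. Souganidis. Regularity of the value function and quantitative propagation of chaos for mean field control problems. \emph{NoDEA} 30 (2023).

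\bibitem{Ch} S. Chatterjee. On the decay of correlations in the random field Ising model. \emph{Comm. Math. Phys.} 362 (2018), 253--267.

\bibitem{CoSz} S. N. Cohen, L. Szpruch. On Markovian solutions to Markov chain BSDEs. arXiv:1111.5739.

\bibitem{C} F. Confortola. $L^p$ solution of backward stochastic differential equations driven by a marked point process. arXiv:1611.10157.

\bibitem{CF} F. Confortola, M. Fuhrman. Backward stochastic differential equations and optimal control of marked point processes. \emph{SIAM J. Control Optim.} 51 (2013), 3592--3623.

\bibitem{CFJ} F. Confortola, M. Fuhrman, J. Jacod. Backward stochastic differential equation driven by a marked point process: an elementary approach with an application to optimal control. \emph{Ann. Appl. Probab.} 26 (2016), 1743--1773.

\bibitem{EM} A. El Alaoui, A. Montanari. On the computational tractability of statistical estimation on amenable graphs. \emph{Probab. Theory Related Fields} 181 (2021).

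\bibitem{EFHR} A. C. D. van Enter, R. Fern\'andez, F. den Hollander, F. Redig. Possible loss and recovery of Gibbsianness during the stochastic evolution of Gibbs measures. \emph{Comm. Math. Phys.} 226 (2002), 101--130.

\bibitem{FV} S. Friedli, Y. Velenik. \emph{Statistical Mechanics of Lattice Systems.} Cambridge University Press, 2017.

\bibitem{LR} O. E. Lanford, D. Ruelle. Observables at infinity and states with short range correlations in statistical mechanics. \emph{Comm. Math. Phys.} 13 (1969), 194--215.

\bibitem{Li} T. M. Liggett. \emph{Interacting Particle Systems.} Springer, 1985.

\bibitem{Ma} J. N. Mather. Action minimizing invariant measures for positive definite Lagrangian systems. \emph{Math. Z.} 207 (1991), 169--207.

\bibitem{MZ} P.-A. Meyer, W. A. Zheng. Tightness criteria for laws of semimartingales. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 20 (1984), 353--372.

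\bibitem{PP} E. Pardoux, S. Peng. Adapted solution of a backward stochastic differential equation. \emph{Systems Control Lett.} 14 (1990), 55--61.

\bibitem{QWL} G. Qu, A. Wierman, N. Li. Scalable reinforcement learning for multiagent networked systems. \emph{Oper. Res.} 70 (2022).

\bibitem{SLQWA} S. Shin, Y. Lin, G. Qu, A. Wierman, M. Anitescu. Near-optimal distributed linear-quadratic regulator for networked systems. \emph{SIAM J. Control Optim.} 61 (2023).

\bibitem{STZ} H. M. Soner, N. Touzi, J. Zhang. Wellposedness of second order backward SDEs. \emph{Probab. Theory Related Fields} 153 (2012), 149--190.

\bibitem{To} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26 (1978), 305--321.

\bibitem{ZQ} Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen, A. Wierman. Global convergence of localized policy iteration in networked multi-agent reinforcement learning. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 7 (2023).

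\end{thebibliography}

\end{document}
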